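# When the Marginal MLE Is a Joint MLE: A Critical Sample Size for Sparse Structured Latent Attribute Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured latent attribute models (SLAMs) explain $J$ binary responses by $K$ binary attributes. They are fitted either by joint maximum likelihood, with the profiles of the $N$ subjects as fixed effects, or by marginal maximum likelihood, with an unrestricted distribution on the $2^K$ profiles. The second method is the classical remedy for the incidental parameter bias of the first. We determine when the remedy works as $K$ grows with boundedly many items per attribute.

Consider a sparse, nondegenerate two-parameter (DINA) model with three single-attribute items per attribute and weakly dependent attributes. The $Q$-matrix may be unknown. We find an explicit critical sample size $N_c=e^{\Theta(K)}$, which is exact up to a factor $1+o(1)$. If $N\ge(1+\epsilon)N_c$, the marginal MLE recovers the $Q$-matrix, all item parameters and the response distribution. If $J^4\le N\le(1-\epsilon)N_c$, it maximizes the *joint* likelihood up to a vanishing error per subject, and it is inconsistent. The same holds for multi-parameter models with known single-attribute items whenever their joint MLE is biased.

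Two further results concern two-parameter models. Without weak dependence, $(\log N)/J$ still has a sharp positive threshold along subsequences. With weak dependence and known $Q$, a second, smaller exponential threshold decides whether a uniformly consistent local maximizer exists.

## 1 Introduction

**Two Likelihoods for Discrete Latent Attributes.** A SLAM gives each subject a profile $a\in\{0,1\}^K$ of skills or conditions. A binary $J\times K$ matrix $Q$ records which attributes each item involves (Junker and Sijtsma, 2001; de la Torre, 2011). The standard estimator treats the profiles as draws from an unrestricted distribution and maximizes the marginal likelihood. For fixed $J$ and $K$ it is consistent under identifiability conditions (Chen et al., 2015; Xu and Shang, 2018).

Gu and Xu (2023) proposed maximizing the joint likelihood instead, with the profiles as parameters. They proved that $Q$ and the profiles can be estimated consistently when $N$, $J$ and $K$ all diverge. Their approach has since been applied with 28 attributes (Liu, Xu and Gu, 2026).

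**The Choice Between Them.** When response probabilities are bounded away from zero, the bounds of Gu and Xu require $J/K\to\infty$. Fine-grained tests often have few items per attribute: their own data example has $J=47$ and $K=9$. Profiles then cannot be recovered without error, and one expects the bias described by Neyman and Scott (1948). Since Kiefer and Wolfowitz (1956), the usual remedy has been to integrate the profiles out against an estimated distribution.

This suggests a trade-off between a cheap, biased joint MLE and an expensive, consistent marginal MLE. We show that, with many attributes, the trade-off appears only after the sample size passes an exponentially large critical value. Before that point the marginal MLE gives almost every subject latent classes of their own and reproduces the bias of the joint MLE.

**Contributions.** The threshold results concern designs with bounded row and column sums, three single-attribute items per attribute, and nondegenerate parameters (Assumption 1).

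1. For weakly dependent attributes we locate the transition at $N=(1+o(1))N_c$. Here $\log N_c$ is the amount by which the best expected joint log-likelihood of one subject exceeds the true expected marginal log-likelihood. We describe the estimator on both sides (Theorem 1). The result covers two-parameter models with unknown $Q$, and multi-parameter models with known single-attribute items and a biased joint MLE.

2. With no assumption on the response distribution, we give a formula for the expected profile marginal likelihood that is accurate to $O(\log K)$ (Theorem 2). For two-parameter models it yields a sharp exponential threshold without weak dependence (Theorem 3).

3. For weakly dependent two-parameter models with known $Q$, we find the exponential threshold below which no local maximizer lies near the truth (Theorem 4).

Section 2 gives the setup and related work. Section 3 states the main theorem. Section 4 treats strong dependence and local maxima, and Section 5 concludes. All proofs are in the Supplement.

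## 2 Setup of Structured Latent Attribute Models

**General Formulation and Examples.** Write $\vartheta=(Q,\Theta)$, where $\theta_{j,\alpha}$ is the probability that a subject with profile $\alpha$ responds positively to item $j$. Put $\theta_\alpha=(\theta_{j,\alpha})_{j\le J}$. Responses are independent given the profile:
$$P_\vartheta(r\mid\alpha)=\prod_{j=1}^J\theta_{j,\alpha}^{r_j}(1-\theta_{j,\alpha})^{1-r_j},\qquad r\in\{0,1\}^J .$$

**Example 1 (Two-parameter SLAMs).** Here $\theta_{j,\alpha}=\theta_j^+$ if $\alpha\succeq q_j$ and $\theta_{j,\alpha}=\theta_j^-$ otherwise, with $\theta_j^+\ge\theta_j^-$. This is the DINA model. The indicator of $\alpha\succeq q_j$ is called the ideal response.

**Example 2 (Multi-parameter SLAMs).** Here $\theta_{j,\alpha}$ is any function of $(\alpha_k:q_{j,k}=1)$ with $\theta_{j,\mathbf 1}\ge\theta_{j,\mathbf 0}$. This is the saturated GDINA model.

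Fix a constant $D$ and a family $\mathcal Q$ of candidate matrices whose row and column sums are at most $D$. A single matrix gives a confirmatory analysis, and the family of all such matrices gives an exploratory one. The parameter space $\Xi$ consists of all $\vartheta$ of the chosen type with $Q\in\mathcal Q$ and all item parameters in $[J^{-2},1-J^{-2}]$. Limits are taken as $K\to\infty$, with $K\le J$.

**Connections with Earlier Work.** The bias of classification likelihood in finite mixtures is classical (Bryant and Williamson, 1978). Ma, de la Torre and Xu (2023) place joint, marginal and nonparametric estimators for cognitive diagnosis in one framework. Cui and Xu (2026) prove consistency and asymptotic normality of a marginal MLE with many items, for continuous traits of fixed dimension and a Gaussian working prior. Gu, Huang and Xu (2026) recover binary profiles in additive models by a spectral method. These results do not describe the marginal MLE when the mixing distribution is estimated and $K$ is proportional to $J$.

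For fixed $\vartheta$, our estimator is a nonparametric mixture MLE, and we use the duality and gradient conditions of Lindsay (1983). Saha and Guntuboyina (2020) bound its error in Gaussian mixtures. Zhang et al. (2022) observed numerically that it deteriorates with dimension, because each observation is dominated by its own atom. Related effects are the ceiling of $\log N$ for plug-in rate-distortion estimates (Lei et al., 2022) and the phase transitions of kernel density estimates when $\log N$ is proportional to the dimension (Biroli and Mézard, 2024). These two effects motivated Theorem 2. To our knowledge, the consequences for structural parameters and the exact location of the transition are new.

## 3 Marginal MLE and Its Statistical Properties

**Definition of the Estimators.** For a distribution $p$ on $\{0,1\}^K$, let
$$m_\vartheta(r)=\max_\alpha P_\vartheta(r\mid\alpha),\qquad f_{\vartheta,p}(r)=\sum_\alpha p_\alpha P_\vartheta(r\mid\alpha).$$
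Given response vectors $r_1,\dots,r_N$, the two log-likelihoods per subject are
$$\ell^{\rm jnt}(\vartheta)=\frac1N\sum_i\log m_\vartheta(r_i),\qquad \ell^{\rm mar}(\vartheta,p)=\frac1N\sum_i\log f_{\vartheta,p}(r_i).$$
The first is the criterion of Gu and Xu with the profiles maximized out. Put $\ell^{\rm mar}(\vartheta)=\max_p\ell^{\rm mar}(\vartheta,p)$. Taking $p$ to be the empirical distribution of the maximizing profiles gives the lower bound in
$$\ell^{\rm jnt}(\vartheta)-\log N\le\ell^{\rm mar}(\vartheta)\le\ell^{\rm jnt}(\vartheta).\tag{1}$$

A *marginal MLE* is any $(\hat\vartheta,\hat p)$ that maximizes $\ell^{\rm mar}$ up to $o_P(1)$. A *joint MLE* is defined likewise from $\ell^{\rm jnt}$. Both criteria are on the scale of $J$, so the tolerance is small. The definition includes exact maximizers, and also maximizers with item parameters in $[0,1]$ after truncation to $[J^{-2},1-J^{-2}]$. We write $\hat f=f_{\hat\vartheta,\hat p}$, and $\hat\pi(\alpha\mid r)$ for the fitted posterior.

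**Theoretical Properties.** The $r_i$ are independent draws from $f_0=f_{\vartheta_0,p_0}$, where $\vartheta_0=(Q^0,\Theta^0)\in\Xi$. A generic true profile and response are denoted by $(a,r)$. Let $\kappa>0$ be a constant.

**Assumption 1.**

- (i) $Q^0$ has no zero row and contains three copies of $I_K$, whose rows we call anchors. In the multi-parameter case only, all matrices in $\mathcal Q$ share these rows.
- (ii) $\theta^0_{j,\alpha}\in[\kappa,1-\kappa]$ and $\theta^0_{j,\mathbf 1}-\theta^0_{j,\mathbf 0}\ge\kappa$ for all $j$ and $\alpha$.
- (iii) Under $p_0$, every set of at most $2D$ attributes takes each of its patterns with probability at least $\kappa$.

**Assumption 2 (Weak dependence).** If $g$ is 1-Lipschitz for the Hamming distance on $\{0,1\}^K$, then $\mathbb P(|g(a)-\mathbb Eg(a)|>t)\le2e^{-\kappa t^2/K}$ for all $t>0$.

Assumption 1 implies $3K\le J\le DK$. It does not require all $2^K$ profiles to occur. Assumption 2 holds for independent attributes, for Markov chains with transition probabilities bounded away from zero (Marton, 1996), and under a uniform Dobrushin condition (Külske, 2003).

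Define
$$H=-\mathbb E\log f_0(r),\qquad L(\vartheta)=\mathbb E\log m_\vartheta(r),\qquad L^*=\max_{\vartheta\in\Xi}L(\vartheta),$$
and the **critical sample size**
$$N_c=\exp(H+L^*).\tag{2}$$

**Assumption 3 (The joint MLE is biased).** $L^*-L(\vartheta_0)\ge c_0J$ for a constant $c_0>0$ and all large $J$.

For two-parameter models, Assumption 3 follows from Assumption 1 (Lemma 7). It is an additional hypothesis only for multi-parameter models.

We measure error by
$$\rho(\vartheta)=\min_\sigma\frac1J\sum_j\max_\alpha|\theta_{j,\sigma\alpha}-\theta^0_{j,\alpha}|,$$
where $\sigma$ permutes the attributes. The uniform error $\rho_\infty$ replaces the average over $j$ by a maximum. Total variation distance is denoted by $\mathrm{TV}$.

**Theorem 1 (Critical sample size).** *Consider a two-parameter SLAM under Assumptions 1 and 2, or a multi-parameter SLAM under Assumptions 1–3. There is a constant $c>0$ such that $e^{cK}\le N_c\le2^K$ for large $K$, and the following hold for every fixed $\epsilon\in(0,1)$ and every marginal MLE.*

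*(a) Suppose $N\ge(1+\epsilon)N_c$. Then $\mathrm{TV}(\hat f,f_0)\to0$ and $\rho_\infty(\hat\vartheta)\to0$ in probability. After relabelling the attributes, the diagnosis of a new subject approaches the oracle one:*
$$\max_k\sum_rf_0(r)\,\big|\hat\pi(\alpha_k=1\mid r)-\mathbb P(a_k=1\mid r)\big|=o_P(1).$$
*In the two-parameter case, $\hat Q=Q^0$ with probability tending to one.*

*(b) Suppose $J^4\le N\le(1-\epsilon)N_c$. Then $\hat\vartheta$ is a joint MLE. Conversely, every joint MLE, with the empirical distribution of its maximizing profiles, is a marginal MLE. Moreover, $\mathbb P(\rho(\hat\vartheta)\ge c)\to1$, $\mathrm{TV}(\hat f,f_0)\to1$ in probability, and*
$$\frac1N\sum_i\sum_\alpha\hat\pi(\alpha\mid r_i)\frac{P_{\hat\vartheta}(r_i\mid\alpha)}{m_{\hat\vartheta}(r_i)}=1-o_P(1).\tag{3}$$

**Remark 1.** Two solutions compete. The true model scores about $-H$. The joint MLE, with mass $1/N$ on each fitted profile, scores at least about $L^*-\log N$. These values cross at $N_c$. The substance of the theorem is that no compromise between the two solutions gains even a constant per subject.

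**Remark 2.** By (3), below $N_c$ the fitted posterior of a typical sampled subject sits on profiles that nearly maximize that subject's own likelihood. In a two-parameter model, the true profile falls short of that maximum by order $K$ in expected log-likelihood (Lemma 7). The fitted posterior therefore understates diagnostic uncertainty.

**Remark 3.** The failure is not caused by a lack of information. Fit all marginals of at most $6D+1$ items by minimizing the largest total variation discrepancy, in the spirit of Liu, Xu and Ying (2013). Hoeffding's inequality and Lemma 5 give $\rho_\infty\to0$ under Assumption 1 as soon as $N/\log K\to\infty$.

**Example 3.** Let $Q^0$ be known and consist of three copies of $I_K$. Let the attributes be independent fair bits, with $(\theta_j^-,\theta_j^+)=(0.2,0.8)$. In each triple of items, the patterns 000 and 111 have probability $0.26$ each, and the other six have probability $0.08$ each. Thus $H/K\approx1.9128$.

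The function $L$ is a sum over triples. In each triple the maximizing attribute value can be taken to be a monotone Boolean function $d$ of the three responses $y_1,y_2,y_3$. Optimizing the parameters for a given $d$ costs the sum of the conditional entropies of the $y_t$ given $d$. Up to symmetry, the possibilities are:

| $d$ | constant | $y_1$ | $y_1y_2$ | $y_1y_2y_3$ | $y_1(y_2\vee y_3)$ | majority |
|---|---|---|---|---|---|---|
| cost | 2.0794 | 1.2537 | 1.3492 | 1.3988 | 1.3249 | 1.3190 |

Hence $N_c=(1+o(1))\lambda^K$, with $\log\lambda\approx1.9128-1.2537$ and $\lambda\approx1.933$. For $N\ge1.01\lambda^K$, every pair of estimates converges to $(0.2,0.8)$. For $J^4\le N\le0.99\lambda^K$, one item in every triple is estimated in the limit to be free of error, and the other two receive $(0.32,0.68)$.

## 4 Strong Dependence and Local Maxima

**A General Likelihood Formula.** For $t\ge0$ define
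$$\Psi_t(\vartheta)=\max_p\mathbb E\log\{f_{\vartheta,p}(r)+e^{-t}m_\vartheta(r)\}.$$

**Theorem 2.** *Let the $r_i$ be independent draws from any distribution on $\{0,1\}^J$. For every $N$ and every $\vartheta\in\Xi$,*
$$-\log2\le\mathbb E\,\ell^{\rm mar}(\vartheta)-\Psi_{\log N}(\vartheta)\le\log(K+2).$$

Thus each subject is explained either as a random effect or, at the price $\log N$, as a fixed effect. If a general ability drives all the attributes, different subjects may be explained in different ways. A threshold persists in this case.

Let $\Gamma_J(x)=J^{-1}\{H+\max_\vartheta\Psi_{xJ}(\vartheta)\}$ for $x\ge0$. These functions are nonnegative, nonincreasing, 1-Lipschitz and uniformly bounded. Every sequence of models therefore has a subsequence along which they converge.

**Theorem 3 (Threshold without weak dependence).** *Consider a two-parameter SLAM under Assumption 1. Suppose $\Gamma_J\to\Gamma$ pointwise, and let $x_c=\inf\{x:\Gamma(x)=0\}$. Then $c\le x_c\le(\log2)/3$, where $c>0$ depends only on $D$ and $\kappa$. Let $N\ge J^4$ and $(\log N)/J\to x<\infty$.*

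*(a) If $x>x_c$, then $\rho(\hat\vartheta)\to0$ in probability.*

*(b) If $x<x_c$, then $\mathbb P(\rho(\hat\vartheta)\ge c')\to1$ for some $c'>0$.*

Assumption 1 allows distributions supported on only $K^{O(D)}$ profiles (Alon et al., 1986). The marginal MLE needs exponentially many subjects even for these.

**Local Maximizers.** One might hope that an algorithm started near the truth finds a consistent local maximum. This is governed by
$$N_0=\exp\{H+L(\vartheta_0)\}.$$

**Theorem 4.** *Consider a two-parameter SLAM with known $Q^0$, under Assumptions 1 and 2. Then $e^{cK}\le N_0\le e^{-cK}N_c$ for some $c>0$ and large $K$. Fix $\epsilon>0$.*

*(a) If $N\ge N_0e^{\epsilon J}$, there is an estimator with $\rho_\infty=o_P(1)$ that is a local maximizer of $\ell^{\rm mar}(\vartheta,p)$ with probability tending to one.*

*(b) If $J^4\le N\le N_0e^{-\epsilon J}$, there is a constant $\delta>0$ such that, with probability tending to one, no local maximizer has $\|\Theta-\Theta^0\|_\infty\le\delta$.*

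## 5 Discussion

Under the conditions of Theorem 1, computing the unrestricted marginal MLE gains nothing over the joint MLE below $N_c$. Removing the bias there requires another estimator, such as one based on low-order marginals or on a structured attribute distribution. Our negative results do not apply to those methods.

Three questions remain. For multi-parameter models we assume that the joint MLE is biased, and we have not characterized when this happens. We do not describe the window $N/N_c\to1$. Finally, we prove consistency above $N_c$ but not asymptotic normality, which may require a larger sample.

## References

Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

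Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65.

Chen, Y., Liu, J., Xu, G. and Ying, Z. (2015). Statistical analysis of Q-matrix based diagnostic classification models. *JASA* 110.

Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika* 76.

Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.

Gu, Y., Huang, C. and Xu, Z. (2026). CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930.

Gu, Y. and Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. *JASA* 118. arXiv:2009.04096.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Appl. Psychol. Meas.* 25.

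Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.

Külske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.* 239.

Lei, E., Hassani, H. and Saeedi Bidokhti, S. (2022). Neural estimation of the rate-distortion function with applications to operational source coding. *IEEE J. Sel. Areas Inf. Theory* 3.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Liu, J., Xu, G. and Ying, Z. (2013). Theory of self-learning Q-matrix. *Bernoulli* 19.

Liu, J., Xu, Z. and Gu, Y. (2026). Scalable text-embedding-informed cognitive diagnosis of large language models. arXiv:2603.14676.

Ma, C., de la Torre, J. and Xu, G. (2023). Bridging parametric and nonparametric methods in cognitive diagnosis. *Psychometrika* 88.

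Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48.

Xu, G. and Shang, Z. (2018). Identifying latent structures in restricted latent class models. *JASA* 113.

Zhang, Y., Cui, Y., Sen, B. and Toh, K.-C. (2022). On efficient and scalable computation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2208.07514.

---

# Supplement: Technical Proofs

Section S.1 states the lemmas. Sections S.2–S.4 prove the theorems, and Section S.5 proves the lemmas.

## S.1 Notation and Technical Lemmas

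Constants $c,C$ do not depend on $N,J,K$, and $J$ is taken large. Write $P_0=P_{\vartheta_0}$, $m_0=m_{\vartheta_0}$, and
$$B=2J\log J,\qquad v=J^{2/3},\qquad \Delta(\vartheta)=\min_p\mathrm{KL}(f_0\,\|\,f_{\vartheta,p}).$$
On $\Xi$, the functions $\log P_\vartheta(\cdot\mid\alpha)$, $\log m_\vartheta$ and $\log f_{\vartheta,p}$ take values in $[-B,0]$ and are $2\log J$-Lipschitz in $r$. For given $(\vartheta,p)$ with posterior $\pi$, put
$$u_\alpha(r)=\frac{P_\vartheta(r\mid\alpha)}{m_\vartheta(r)},\qquad\omega(r)=1-\sum_\alpha\pi(\alpha\mid r)u_\alpha(r).$$
Both lie in $[0,1]$.

We use the bounded differences inequality and the following standard results (Boucheron et al., 2013).

- **Sudakov's inequality.** If $M$ points $y\in\mathbb R^J$ are pairwise at Euclidean distance at least $d$, and $z$ is standard Gaussian, then $d\sqrt{\log M}\le C\,\mathbb E\max_y\langle z,y\rangle$.
- **Marton's inequality.** Any law $\nu$ and any product law $\mu$ on $\{0,1\}^J$ can be coupled with expected Hamming distance at most $\sqrt{J\,\mathrm{KL}(\nu\|\mu)}$.
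- **Symmetrization and contraction.** If $\phi$ is $b$-Lipschitz and the $\varepsilon_i$ are independent random signs, then for a bounded class of functions $g$,
$$\mathbb E\sup_g\sum_i\{\phi(g(r_i))-\mathbb E\phi(g(r))\}\le2b\,\mathbb E\sup_g\sum_i\varepsilon_ig(r_i).$$
- **Finite maximal inequality.** For $M$ vectors $y$, $\mathbb E\max_y\langle\varepsilon,y\rangle\le\sqrt{2\log M}\max_y\|y\|_2$.

**Lemma 1.** *For each $\alpha\in\{0,1\}^K$, let $X_{1\alpha},\dots,X_{N\alpha}\in[0,b]$ be independent with $\sum_i\mathbb EX_{i\alpha}\le s$. Then $\mathbb E\max_\alpha\sum_iX_{i\alpha}\le bK+2s$.*

**Lemma 2.** *Let $N\ge J^4$ and $Z(\vartheta)=\max_pN^{-1}\sum_ig_{\vartheta,p}(r_i)$, where $g_{\vartheta,p}$ is one of*
$$\log m_\vartheta,\qquad\log f_{\vartheta,p},\qquad\log f_{\vartheta,p}+\tfrac12\mathrm{TV}^2(f_{\vartheta,p},f_0),\qquad\log f_{\vartheta,p}+\log(1+\omega).$$
*Then $\sup_{\vartheta\in\Xi}|Z(\vartheta)-\mathbb EZ(\vartheta)|=o_P(1)$.*

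**Lemma 3.**

*(a) Adding $t_{j,\alpha}$ to each $\operatorname{logit}\theta_{j,\alpha}$ changes $\log P_\vartheta(r\mid\alpha)$ by at least $\sum_j\{t_{j,\alpha}(r_j-\theta_{j,\alpha})-t_{j,\alpha}^2/8\}$. Truncating parameters to $[J^{-2},1-J^{-2}]$ lowers it by at most $2/J$.*

*(b) For $s\in(0,1]$, let $\vartheta^{(s)}\in\Xi$ have parameters $(\theta_{j,\alpha}+s)/(1+2s)$. For all $r,\alpha,\beta$,*
$$P_\vartheta(r\mid\alpha)\le\exp\{2sJ+\|\theta_\alpha-\theta_\beta\|_1/s\}\,P_{\vartheta^{(s)}}(r\mid\beta).$$

*(c) Under Assumption 1, $F(\vartheta)\le F(\vartheta_0)+J\rho(\vartheta)/\kappa$ for $F=L$ and for $F=\Psi_t$.*

**Lemma 4.** *Under Assumptions 1 and 2, every $4\log J$-Lipschitz function $g$ satisfies*
$$\mathbb P(|g(r)-\mathbb Eg(r)|>v)\le\eta_J:=4\exp(-cJ^{1/3}/\log^2J).$$

**Lemma 5.** *Under Assumption 1, for each $\epsilon>0$ there is $\delta=\delta(\epsilon,D,\kappa)>0$ with the following property. Suppose the marginals of $f_{\vartheta,p}$ and $f_0$ are within $\delta$ in total variation on every set of at most $6D+1$ items outside a set $\mathcal E$. Then, after relabelling the attributes, $\max_\alpha|\theta_{j,\alpha}-\theta^0_{j,\alpha}|\le\epsilon$ for all but $C|\mathcal E|$ items, where $C$ depends only on $D$.*

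**Lemma 6.** *Let Assumption 1 hold.*

*(a) Along any sequence in $\Xi$, $\Delta(\vartheta)=o(J)$ implies $\rho(\vartheta)\to0$.*

*(b) If Assumption 3 also holds, there is $c_2>0$ such that $L(\vartheta)\ge L^*-c_2J$ implies $\rho(\vartheta)\ge c_2$ and $\Delta(\vartheta)\ge c_2J$.*

**Lemma 7.** *Consider a two-parameter SLAM under Assumption 1. For each $\vartheta=(Q^0,\Theta)$ with $\|\Theta-\Theta^0\|_\infty\le\kappa/4$, there are a function $h_\vartheta(r)$ and a smooth curve $\vartheta[\tau]\in\Xi$, $0\le\tau\le1$, starting at $\vartheta$, such that*
$$\partial_\tau\log P_{\vartheta[\tau]}(r\mid\alpha)\big|_{\tau=0}=\log P_\vartheta(r\mid\alpha)-h_\vartheta(r).\tag{S.1}$$
*With $h_0=h_{\vartheta_0}$, we have $|h_\vartheta-h_0|\le CJ\|\Theta-\Theta^0\|_\infty$. Write $\mathbb E_\alpha$ for expectation given $a=\alpha$. There is $c_1=c_1(D,\kappa)>0$ such that, for every $\alpha$,*
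$$\mathbb E_\alpha(\log m_0-h_0)=\mathbb E_\alpha\{\log m_0(r)-\log P_0(r\mid\alpha)\}\ge c_1J,\tag{S.2}$$
$$\mathbb E_\alpha\log\frac{m_{\vartheta_0[\tau]}}{m_0}\ge(c_1\tau-C\tau^2)J,\qquad\mathrm{KL}\big(P_0(\cdot\mid\alpha)\,\|\,P_{\vartheta_0[\tau]}(\cdot\mid\alpha)\big)\le C\tau^2J.\tag{S.3}$$
*In particular, Assumption 3 holds with $c_0=c_0(D,\kappa)$.*

## S.2 Proof of Theorem 2

Let $p^*$ attain $\Psi_{\log N}(\vartheta)$, and put $g=f_{\vartheta,p^*}+m_\vartheta/N$. Average $p^*$ with the empirical distribution of the subjects' maximizing profiles. The resulting mixture is at least $g(r_i)/2$ at every $r_i$, which gives the lower bound.

For the upper bound, Jensen's inequality gives, for every $p$,
$$\ell^{\rm mar}(\vartheta,p)\le\frac1N\sum_i\log g(r_i)+\log\max_\alpha\sum_i\frac{P_\vartheta(r_i\mid\alpha)}{Ng(r_i)}.$$
The summands in the last term lie in $[0,1]$. Optimality of $p^*$ in the direction of a point mass at $\alpha$ gives $\mathbb E\{P_\vartheta(r\mid\alpha)/g(r)\}\le\mathbb E(f_{\vartheta,p^*}/g)\le1$. By Lemma 1 and Jensen's inequality, the last term has expectation at most $\log(K+2)$. ∎

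We also record a bound for later use. The ratio of $f_{\vartheta,p}+e^{-t}m_\vartheta$ to $f_0+e^{-t}m_\vartheta$ is at most $1+f_{\vartheta,p}/f_0$, so
$$\Psi_t(\vartheta)\le\mathbb E\log(f_0+e^{-t}m_\vartheta)+\log2.\tag{S.4}$$

## S.3 Proof of Theorem 1

By Lemma 7, Assumption 3 holds in both cases. Since $m_0\ge f_0$, we have $\log N_c\ge c_0J$. Jensen's inequality gives $H+L(\vartheta)\le\log\sum_rm_\vartheta(r)\le K\log2$. This proves the bounds on $N_c$, and shows that $N\ge J^4$ in part (a) as well.

Define
$$\mathcal U=\{\vartheta:H+L(\vartheta)\le\log N-2v\},\qquad\mathcal C=\{\vartheta:L(\vartheta)\ge L^*-4v\}.$$

**Outline.** Step 1 shows that on $\mathcal U$ only mixtures close to $f_0$ can compete with the truth. Steps 2–4 show that on $\mathcal C$ the lower bound in (1) is tight to $o_P(1)$. The difficulty is that a subject may have exponentially many nearly optimal profiles and could share one with other subjects. Step 2 shows that a rich set of such profiles would allow the joint likelihood to be improved. Steps 5 and 6 compare the two regions. All bounds on expectations below are uniform in $\vartheta$.

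**Step 1.** We prove
$$\sup_{\vartheta\in\mathcal U}\max_p\big\{\ell^{\rm mar}(\vartheta,p)+\tfrac12\mathrm{TV}^2(f_{\vartheta,p},f_0)\big\}\le-H+o_P(1).\tag{S.5}$$

Fix $\vartheta\in\mathcal U$ and let $T=\{r:m_\vartheta(r)/f_0(r)\le Ne^{-v}\}$. Lemma 4 gives $\mathbb P(T^c)\le\eta_J$. Put
$$x_p=1_Tf_{\vartheta,p}/f_0,\qquad\phi(x)=x-1-\tfrac12(1-x)_+^2.$$
On $[0,\infty)$, $\phi$ is increasing, 2-Lipschitz, and at least $\log x$. Also $\mathbb E(1-f_{\vartheta,p}/f_0)_+=\mathrm{TV}(f_{\vartheta,p},f_0)$. Hence
$$\log\frac{f_{\vartheta,p}}{f_0}\le\phi(x_p)+(B+2)1_{T^c},\qquad\mathbb E\phi(x_p)\le-\tfrac12\mathrm{TV}^2(f_{\vartheta,p},f_0).$$

Let $X_{i\alpha}=1_T(r_i)P_\vartheta(r_i\mid\alpha)/\{Nf_0(r_i)\}$. Then $X_{i\alpha}\le e^{-v}$ and $\sum_i\mathbb EX_{i\alpha}\le1$. Use symmetrization and contraction, linearity in $p$, the finite maximal inequality, and Lemma 1. They give
$$\mathbb E\sup_p\frac1N\sum_i\{\phi(x_p(r_i))-\mathbb E\phi(x_p)\}\le4\,\mathbb E\max_\alpha\sum_i\varepsilon_iX_{i\alpha}\le4\sqrt{2Ke^{-v}(K+2)}.$$
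So the maximum over $p$ in (S.5) has expectation at most $-H+o(1)$. Lemma 2 gives (S.5).

**Step 2.** In Steps 2–4, assume $N\le N_ce^{2v}$ and fix $\vartheta\in\mathcal C$. Let
$$\mathcal A(r)=\{\alpha:u_\alpha(r)\ge J^{-2}\}$$
be the set of nearly optimal profiles.

Take any map $r\mapsto\alpha(r)$ and put $x=\mathbb E\theta_{\alpha(r)}-\mathbb Er\in\mathbb R^J$. Add $-4x_j$ to every logit of item $j$, and truncate. The result lies in $\Xi$, so Lemma 3(a) gives
$$\mathbb E\log P_\vartheta(r\mid\alpha(r))\le L^*+1-2\|x\|_2^2.$$
Let $\gamma=J^{-1/6}$ and $z\in\mathbb R^J$. Apply this bound to the map that maximizes $\log P_\vartheta(r\mid\alpha)+\gamma\langle z,\theta_\alpha\rangle$. Since $\gamma\langle z,x\rangle-2\|x\|_2^2\le\gamma^2\|z\|_2^2/8$,
$$\mathbb E\max_\alpha\{\log P_\vartheta(r\mid\alpha)+\gamma\langle z,\theta_\alpha\rangle\}\le L^*+1+\gamma\langle z,\mathbb Er\rangle+\gamma^2\|z\|_2^2/8.$$

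Now average over a standard Gaussian $z$. The function
$$W(r)=\mathbb E_z\max_\alpha\{\log u_\alpha(r)+\gamma\langle z,\theta_\alpha\rangle\}$$
has mean at most $4v+1+v/8$ and is $4\log J$-Lipschitz. By Lemma 4, $W(r)\le6v$ with probability at least $1-\eta_J$. For such $r$,
$$\mathbb E_z\max_{\alpha\in\mathcal A(r)}\langle z,\theta_\alpha\rangle\le(6v+2\log J)/\gamma\le7J^{5/6}.$$

Let $\mathcal N(r)\subseteq\mathcal A(r)$ be a maximal set whose vectors $\theta_\beta$ are pairwise at Euclidean distance at least $J^{5/12}$. Sudakov's inequality gives $|\mathcal N(r)|\le\exp(CJ^{5/6})$. By maximality and the Cauchy–Schwarz inequality, every $\alpha\in\mathcal A(r)$ has some $\beta\in\mathcal N(r)$ with $\|\theta_\alpha-\theta_\beta\|_1\le J^{11/12}$.

**Step 3.** We show that subjects rarely share a nearly optimal profile. Let $\tilde\vartheta=\vartheta^{(s)}$ with $s=J^{-1/24}$, and put $w=3J^{23/24}$. Lemma 3(b) gives
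$$P_\vartheta(\cdot\mid\alpha)\le e^wP_{\tilde\vartheta}(\cdot\mid\beta)\quad\text{whenever }\|\theta_\alpha-\theta_\beta\|_1\le J^{11/12}.\tag{S.6}$$
Taking $\beta=\alpha$ shows that $L(\tilde\vartheta)\ge L^*-o(J)$. Thus $\Delta(\tilde\vartheta)\ge c_2J$ by Lemma 6(b).

Let $\tilde f$ be a mixture attaining $\Delta(\tilde\vartheta)$. Its first-order condition is $\mathbb E\{P_{\tilde\vartheta}(r\mid\beta)/\tilde f(r)\}\le1$ for every $\beta$. Moreover,
$$\mathbb E\log(m_\vartheta/\tilde f)=L(\vartheta)+H+\Delta(\tilde\vartheta)\ge\log N+c_2J-6v.$$
Redefine the typical set as
$$T=\{r:W(r)\le6v,\ \ m_\vartheta(r)\ge Ne^{c_2J-7v}\tilde f(r)\}.$$
Lemma 4 gives $\mathbb P(T^c)\le2\eta_J$. For every $\beta$,
$$\mathbb E\{1_TP_{\tilde\vartheta}(r\mid\beta)/m_\vartheta(r)\}\le N^{-1}e^{-c_2J+7v}.\tag{S.7}$$
Together with (S.6), this gives
$$N\,\mathbb E(1_Tu_\alpha)\le e^{-c_2J+o(J)}\quad\text{for every }\alpha.\tag{S.8}$$

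Fix $r\in T$ and draw $r'\sim f_0$. If $\mathcal A(r')$ meets $\mathcal A(r)$, then by (S.6) some $\beta\in\mathcal N(r)$ has $P_{\tilde\vartheta}(r'\mid\beta)/m_\vartheta(r')\ge J^{-2}e^{-w}$. Markov's inequality, (S.7) and a union bound over $\mathcal N(r)$ give
$$\mathbb P\{r'\in T,\ \mathcal A(r')\cap\mathcal A(r)\ne\varnothing\}\le N^{-1}e^{-c_2J+o(J)}.\tag{S.9}$$

**Step 4.** We prove, still for $N\le N_ce^{2v}$, that
$$\sup_{\vartheta\in\mathcal C}\max_p\Big\{\ell^{\rm mar}(\vartheta,p)+\frac1N\sum_i\log(1+\omega(r_i))-L(\vartheta)+\log N\Big\}\le o_P(1).\tag{S.10}$$

Let $I$ be the set of subjects $i$ such that $r_i\in T$ and $\mathcal A(r_i)$ is disjoint from $\mathcal A(r_{i'})$ for every other $i'$ with $r_{i'}\in T$. By (S.9),
$$\mathbb E|I^c|/N\le2\eta_J+e^{-c_2J+o(J)}.$$

Put $y_i=\sum_\alpha p_\alpha u_\alpha(r_i)\{2-u_\alpha(r_i)\}\le1$. Then $f_{\vartheta,p}(r_i)(1+\omega(r_i))=m_\vartheta(r_i)y_i$. Use $\log(Ny_i)\le Ny_i-1$ on $I$ and $\log(Ny_i)\le\log N$ elsewhere:
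$$\frac1N\sum_i\log(Ny_i)\le\frac{|I^c|}N(1+\log N)+\sum_{i\in I}y_i-1.$$
Each $\alpha$ belongs to $\mathcal A(r_i)$ for at most one $i\in I$. Hence, for every $p$,
$$\sum_{i\in I}y_i-1\le2\max_\alpha\sum_iu_\alpha(r_i)1\{r_i\in T,\ u_\alpha(r_i)<J^{-2}\}.$$
By Lemma 1 and (S.8), the right side has expectation at most $2KJ^{-2}+4e^{-c_2J+o(J)}$. Also $\log N=O(J)$ and $J\eta_J\to0$. So the maximum over $p$ in (S.10) has expectation at most $o(1)$. Lemma 2 gives (S.10).

**Step 5: part (a).** Comparison with $(\vartheta_0,p_0)$ gives $\ell^{\rm mar}(\hat\vartheta,\hat p)\ge-H-o_P(1)$. Any $\vartheta\notin\mathcal U$ satisfies
$$\log N_c\ge H+L(\vartheta)>\log N-2v\ge\log N_c-2v.$$
If such a $\vartheta$ exists, then $N\le N_ce^{2v}$ and $\mathcal U^c\subseteq\mathcal C$. In that case (S.10) gives
$$\sup_{\vartheta\notin\mathcal U}\ell^{\rm mar}(\vartheta)\le L^*-\log N+o_P(1)\le-H-\log(1+\epsilon)+o_P(1).$$
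Thus $\hat\vartheta\in\mathcal U$ with probability tending to one, and (S.5) gives $\mathrm{TV}(\hat f,f_0)=o_P(1)$. Lemma 5 with $\mathcal E=\varnothing$ gives $\rho_\infty(\hat\vartheta)=o_P(1)$.

Work on the event $\rho_\infty(\hat\vartheta)\le\kappa/4$, and relabel the attributes accordingly. In the two-parameter case, the fitted probabilities of item $j$ on $\{\alpha\succeq q_j^0\}$ exceed those on its complement. This forces $\hat q_j=q_j^0$.

In either case, an anchor $j$ of attribute $k$ depends only on that attribute in both the fitted and the true model. Each model therefore satisfies
$$P(a_k=1,r)=P(r_j\mid a_k=1)\sum_{y=0}^1\frac{y-\theta_{j,\mathbf 0}}{\theta_{j,\mathbf 1}-\theta_{j,\mathbf 0}}\,f(y,r_{-j}).$$
The fitted and true versions of this function differ in $\ell_1$ norm by at most $C\{\mathrm{TV}(\hat f,f_0)+\rho_\infty(\hat\vartheta)\}$, uniformly in $k$. The posterior error in part (a) exceeds this difference by at most $2\,\mathrm{TV}(\hat f,f_0)$.

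**Step 6: part (b).** By (1) and Lemma 2,
$$\ell^{\rm mar}(\hat\vartheta,\hat p)\ge L^*-\log N-o_P(1)\ge-H+\epsilon-o_P(1).\tag{S.11}$$
So (S.5) shows that $\hat\vartheta\notin\mathcal U$ with probability tending to one.

For $\vartheta\notin\mathcal U$, Lemma 4 gives $\log(Nf_0/m_\vartheta)\le3v$ with probability at least $1-\eta_J$. This quantity never exceeds $B+\log N$. Theorem 2, (S.4) and Lemma 2 then give, uniformly outside $\mathcal U$,
$$\ell^{\rm mar}(\vartheta)\le L(\vartheta)-\log N+3v+O(\log J)+o_P(1).$$
Comparison with (S.11) shows that $\hat\vartheta\in\mathcal C$ with probability tending to one.

Now (S.10) and (S.11) together imply
$$L(\hat\vartheta)=L^*-o_P(1),\qquad\max\ell^{\rm mar}=L^*-\log N+o_P(1),\qquad\frac1N\sum_i\log(1+\hat\omega(r_i))=o_P(1).$$
By Lemma 2, the first relation says that $\hat\vartheta$ is a joint MLE. The second, with the construction behind (1), gives the converse. The third gives (3).

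Finally, Lemma 6(b) gives $\rho(\hat\vartheta)\ge c_2$ and $\mathrm{KL}(f_0\|\hat f)\ge c_2J$. Apply Lemma 4 to $\log(f_0/\hat f)$ with the sample held fixed. It shows that $\hat f\le e^{-c_2J+v}f_0$ on a set of $f_0$-probability at least $1-\eta_J$. Hence $\mathrm{TV}(\hat f,f_0)\to1$. ∎

## S.4 Proofs of Theorems 3 and 4

### Proof of Theorem 3

We have
$$\log N_c-t\le H+\max_\vartheta\Psi_t(\vartheta)\le\log(1+e^{-t}2^K).$$
The lower bound drops the mixture term, and the upper bound is Jensen's inequality. Lemma 7 and $J\ge3K$ give the bounds on $x_c$.

Put $t=xJ$. By Theorem 2 and Lemma 2, $\hat\vartheta$ maximizes $\Psi_t$ up to a deterministic $o(J)$ term, with probability tending to one. It suffices to study deterministic sequences $\vartheta$ with this property.

**Case (1): $x>x_c$.** Choose $x'\in(x_c,x)$ and put $t'=x'J$. Since $\Gamma(x')=\Gamma(x)=0$, both $\Psi_t(\vartheta)$ and $\Psi_{t'}(\vartheta)$ equal $-H+o(J)$. Let $f=f_{\vartheta,p}$ attain $\Psi_t(\vartheta)$, and let $R=\{r:e^{-t}m_\vartheta(r)\ge f(r)\}$. Then
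$$o(J)=\Psi_{t'}(\vartheta)-\Psi_t(\vartheta)\ge\mathbb P(R)(t-t'-\log2),$$
so $\mathbb P(R)\to0$. Also $\mathbb E(1_{R^c}\log f)\ge\Psi_t(\vartheta)-\log2$.

The smoothed mixture $f_{\vartheta^{(s)},p}$ is at least $e^{-2sJ}f$ by Lemma 3(b), and it is at least $(s/3)^J$. Use the first bound on $R^c$ and the second on $R$:
$$\Delta(\vartheta^{(s)})\le o(J)+2sJ+\mathbb P(R)J\log(3/s).$$
This is $o(J)$ if $s\to0$ slowly enough. Lemma 6(a) gives $\rho(\vartheta)\le\rho(\vartheta^{(s)})+s\to0$.

**Case (2): $x<x_c$.** By Lemma 3(c), it suffices to show that
$$\liminf J^{-1}\{\max_\vartheta\Psi_t(\vartheta)-\Psi_t(\vartheta_0)\}>0.$$
Suppose this fails, and pass to a subsequence on which the quantity tends to zero. Then $H+\Psi_t(\vartheta_0)=\{\Gamma(x)+o(1)\}J$, with $\Gamma(x)>0$.

Let $X=\log(m_0/f_0)-t$ and $\mathcal S=\{\alpha:\mathbb E_\alpha X>0\}$. By Assumption 1(ii), $X\le CJ$ and $X$ is $C$-Lipschitz, so $\operatorname{Var}(X\mid a)\le CJ$. By (S.4),
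$$H+\Psi_t(\vartheta_0)\le\mathbb EX_++2\log2\le\mathbb E(X1_{a\in\mathcal S})+O(\sqrt J).\tag{S.12}$$
In particular, $\mathbb P(a\in\mathcal S)\ge c_3$ for some $c_3>0$.

Let $f_\tau=f_{\vartheta_0[\tau],p_0}$, and let $g_\tau\le f_\tau$ be the part of this mixture contributed by profiles outside $\mathcal S$. The inequality $\log y\le y$, the log-sum inequality and (S.3) give
$$\mathbb E\Big(1_{a\notin\mathcal S}\log\frac{f_0}{f_\tau}\Big)\le\sum_rg_0\log\frac{f_0}{g_0}+\sum_rg_0\log\frac{g_0}{g_\tau}\le1+C\tau^2J.$$
In $\Psi_t(\vartheta_0[\tau])$, take $p=p_0$. Keep only the second summand when $a\in\mathcal S$, and only the first otherwise. By (S.3),
$$H+\Psi_t(\vartheta_0[\tau])\ge\mathbb E(X1_{a\in\mathcal S})+(c_3c_1\tau-C\tau^2)J-1.$$
For a small fixed $\tau$, this exceeds (S.12) by a positive multiple of $J$. That is a contradiction. ∎

### Proof of Theorem 4

The quantity $H+\mathbb E\log P_0(r\mid a)$ is a mutual information, so it is nonnegative. Thus (S.2) gives $\log N_0\ge c_1J$. Assumption 3 gives $N_0\le e^{-c_0J}N_c$.

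Let $\mathcal B=\{\vartheta:\|\Theta-\Theta^0\|_\infty\le\delta\}$, with $\delta\le\kappa/4$ small. On $\mathcal B$, both $|\log P_\vartheta-\log P_0|$ and $|h_\vartheta-h_0|$ are at most $C\delta J$.

**Part (a).** If $C\delta\le\epsilon/2$, then $\mathcal B\subseteq\mathcal U$. Maximize $\ell^{\rm mar}$ over $\mathcal B$ and all $p$. By (S.5) and Lemma 5, the maximizer has $\rho_\infty=o_P(1)$. The relabelling is the identity because the anchors are fixed. With probability tending to one the maximizer is therefore interior to $\mathcal B$, and so it is a local maximizer.

**Part (b).** Suppose $(\vartheta,p)$ is a local maximizer with $\vartheta\in\mathcal B$. The first-order condition in $p$ is
$$\frac1N\sum_i\frac{P_\vartheta(r_i\mid\alpha)}{f_{\vartheta,p}(r_i)}\le1\quad\text{for all }\alpha.$$
It implies $f_{\vartheta,p}(r_i)\ge m_\vartheta(r_i)/N$. With $u^0_\alpha=P_0(\cdot\mid\alpha)/m_0$, we obtain
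$$\pi(\alpha\mid r_i)\le Np_\alpha e^{2C\delta J}u^0_\alpha(r_i).$$

Let $T=\{r:m_0(r)/f_0(r)\ge Ne^{\epsilon J/2}\}$. Then $\mathbb P(T^c)\le\eta_J$ and $N\mathbb E(1_Tu^0_\alpha)\le e^{-\epsilon J/2}$. The posterior mass of $\{\alpha:u^0_\alpha(r_i)\le e^{-c_1J/2}\}$, averaged over subjects, is at most
$$\frac1N\sum_i1_{T^c}(r_i)+e^{2C\delta J}\max_\alpha\sum_iu^0_\alpha(r_i)1\{r_i\in T,\ u^0_\alpha(r_i)\le e^{-c_1J/2}\}.$$
This bound does not depend on $(\vartheta,p)$. By Lemma 1 it is $o_P(1)$ when $4C\delta<\min(c_1,\epsilon)$. Since $\log u^0_\alpha\ge J\log\kappa$, the posterior average of $\log u^0_\alpha(r_i)$ is at least $-c_1J/2-o_P(J)$.

By (S.2), the sample mean of $\log m_0-h_0$ is at least $c_1J-o_P(J)$. Therefore (S.1) gives
$$\partial_\tau\ell^{\rm mar}(\vartheta[\tau],p)\big|_{\tau=0}\ge\{c_1/2-2C\delta-o_P(1)\}J.$$
This is positive with probability tending to one, which contradicts local maximality. ∎

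## S.5 Proofs of Technical Lemmas

**Proof of Lemma 1.** Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_iX_{i\alpha}/b)\le e^{2s/b}$. Sum over the $2^K$ profiles and apply Jensen's inequality. ∎

**Proof of Lemma 2.** Each $g_{\vartheta,p}$ is bounded in absolute value by $B+1$, so replacing one subject changes $Z$ by $O(B/N)$. Moving the item parameters by at most $J^{-4}$ changes $\log P_\vartheta$ by at most $1/J$. It therefore changes each $g_{\vartheta,p}$ by $O(1/J)$, uniformly in $p$ and $r$.

There are at most $(K+1)^{DJ}$ matrices, each with at most $2^DJ$ item parameters. So $\Xi$ has a $J^{-4}$-net of size $\exp(O(J\log J))$. The bounded differences inequality and a union bound give a uniform deviation of order
$$O_P\big(B\sqrt{J\log J/N}+1/J\big)=o_P(1).\qquad∎$$

**Proof of Lemma 3.** For (a), the second derivative of $\log(1+e^x)$ is at most $1/4$. Truncation multiplies the probability of each item response by at least $1-J^{-2}$. For (b), apply $x/(y+s)\le1+|x-y|/s$ to each item. For (c), the bound $\log(x/y)\le|x-y|/\kappa$ for $y\ge\kappa$ gives $P_\vartheta(r\mid\sigma\alpha)\le e^{J\rho(\vartheta)/\kappa}P_0(r\mid\alpha)$ for the optimal $\sigma$. ∎

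**Proof of Lemma 4.** Given $a$, apply the bounded differences inequality at deviation $v/2$. Each attribute affects at most $D$ items, so $\mathbb E(g\mid a)$ is $4D\log J$-Lipschitz in $a$. Apply Assumption 2 to it at deviation $v/2$. ∎

**Proof of Lemma 5.** Let $j(k,t)$, $t=1,2,3$, be the anchors of attribute $k$. Let $G$ be the set of $k$ whose three anchors lie outside $\mathcal E$, so $|G|\ge K-|\mathcal E|$. Write $S_j$ and $S_j^0$ for the supports of $q_j$ and $q^0_j$.

*Step 1: locating the anchors.* We find $G'\subseteq G$ with $|G'|\ge K-(3D+1)|\mathcal E|$ such that, after relabelling, $S_{j(k,t)}=\{k\}$ for all $k\in G'$ and all $t$. In the multi-parameter case take $G'=G$. In the two-parameter case we use ranks of unfolded probability tables, an idea used for identification by Gu (2025).

Take $n\le D+1$ distinct members of $G$ and one anchor for each. Cross-tabulate the responses to these anchors against those to a second anchor for each. Under $f_0$ this $2^n\times2^n$ table is $\Lambda\,\mathrm{diag}(\nu)\Lambda'^{\top}$. Here the entries of $\nu$ are at least $\kappa$, and $\Lambda,\Lambda'$ are Kronecker products of $2\times2$ stochastic matrices with determinants at least $\kappa$. The smallest singular value of the table is therefore at least $\kappa(\kappa/2)^{2D+2}$.

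For small $\delta$, the table under $f_{\vartheta,p}$ is also nonsingular. Its rank is at most the number of values taken by the candidate ideal responses to the first $n$ anchors. So all $2^n$ values occur. In particular, none of these $n$ supports is contained in the union of the others.

Supports have at most $D$ elements. It follows that, for each $t$ and each $k\in G$, we can choose
$$\sigma_t(k)\in S_{j(k,t)}\setminus\bigcup_{l\in G\setminus\{k\}}S_{j(l,t)}.$$
Each $\sigma_t$ is injective, so $U=\bigcap_t\sigma_t(G)$ omits at most $3|\mathcal E|$ attributes. Let $G'$ consist of those $k\in G$ whose three supports lie in $U$. The bound on column sums gives $|G\setminus G'|\le3D|\mathcal E|$.

Let $k\in G'$. Every element of $S_{j(k,t)}$ has the form $\sigma_t(l)$, and the choice of $\sigma_t$ forces $l=k$. Thus $S_{j(k,t)}=\{\sigma_t(k)\}$. Likewise $\sigma_1(k)=\sigma_t(l)$ for some $l\in G$. Then $S_{j(k,1)}\subseteq S_{j(l,t)}$, which again forces $l=k$. So the three maps agree on $G'$. Extend their common restriction to a permutation, and relabel.

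*Step 2: recovering the items.* All but $C|\mathcal E|$ items satisfy $j\notin\mathcal E$ and $V:=S_j\cup S^0_j\subseteq G'$. For such an item, consider $j$ together with the anchors of $V$. This is a set of at most $6D+1$ items outside $\mathcal E$. Suppose first that the two laws agree exactly on it.

Consider an attribute in $V$ with prevalence $\zeta$ and anchor gaps $d_1,d_2,d_3\ge0$. Its anchors have covariances $\zeta(1-\zeta)d_td_{t'}$ and third mixed central moment $\zeta(1-\zeta)(1-2\zeta)d_1d_2d_3$. The true covariances are positive. These moments therefore determine $(1-2\zeta)/\sqrt{\zeta(1-\zeta)}$, hence $\zeta$ and the gaps. The means then determine the anchor parameters.

If $j$ is not one of these anchors, invert the Kronecker product for one anchor per attribute. This recovers the joint law of $(a_V,r_j)$. All patterns of $a_V$ have positive probability, so $\theta_{j,\alpha}=\theta^0_{j,\alpha}$ for every $\alpha$.

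There are finitely many such local configurations, up to labels. In each, the local parameters range over a compact set once candidate probabilities are allowed in $[0,1]$, and the laws depend continuously on them. Compactness turns exact identification into the required $\delta(\epsilon,D,\kappa)$. ∎

**Proof of Lemma 6.** (a) Let $p$ attain $\Delta(\vartheta)$, with posterior $\pi$. Define $\nu(\alpha,r)=f_0(r)\pi(\alpha\mid r)$, and let $\tilde p$ be its $\alpha$-marginal. The divergence of $\nu$ from the law $p_\alpha P_\vartheta(r\mid\alpha)$ equals $\Delta(\vartheta)$. By the chain rule,
$$\sum_\alpha\tilde p_\alpha\mathrm{KL}\big(\nu(\cdot\mid\alpha)\,\|\,P_\vartheta(\cdot\mid\alpha)\big)\le\Delta(\vartheta).$$
Apply Marton's inequality given $\alpha$, and then Jensen's inequality. This couples $r\sim f_0$ with $r'\sim f_{\vartheta,\tilde p}$ so that
$$\sum_j\mathbb P(r_j\ne r'_j)\le\sqrt{J\Delta(\vartheta)}=o(J).$$
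Given $\epsilon>0$, take $\delta$ from Lemma 5 and let $\mathcal E=\{j:\mathbb P(r_j\ne r_j')>\delta/(6D+1)\}$. Then $|\mathcal E|=o(J)$, and Lemma 5 gives $\rho(\vartheta)\le\epsilon+o(1)$.

(b) If $L(\vartheta)\ge L^*-c_0J/2$, Lemma 3(c) gives $\rho(\vartheta)\ge\kappa c_0/2$. By part (a), $\Delta(\vartheta)/J$ is bounded away from zero over all such $\vartheta$. Take $c_2$ smaller than these three constants. ∎

**Proof of Lemma 7.** Let $\chi_j$ be the affine function that agrees with $y\log y+(1-y)\log(1-y)$ at $y=\theta_j^-$ and $y=\theta_j^+$. Put $h_\vartheta(r)=\sum_j\chi_j(r_j)$. Comparing affine functions of each $r_j$ gives
$$\log P_\vartheta(r\mid\alpha)-h_\vartheta(r)=\sum_jb_{j,\alpha}(r_j-\theta_{j,\alpha}),\qquad b_{j,\alpha}=\operatorname{logit}\theta_{j,\alpha}-\chi_j'.\tag{S.13}$$
The slope $\chi_j'$ lies between $\operatorname{logit}\theta_j^-$ and $\operatorname{logit}\theta_j^+$. So $|b_{j,\alpha}|\le C$, and adding $\tau b_{j,\alpha}$ to the logits preserves their order. This defines $\vartheta[\tau]\in\Xi$ and proves (S.1). The bound on $h_\vartheta-h_0$ holds because $\chi_j$ depends smoothly on $\theta_j^\pm$ in the stated range.

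At the truth, the right side of (S.13) has mean zero given $a=\alpha$. This gives the equality in (S.2).

For the inequality, greedily choose at least $K/D^2$ attributes, no two of which share an item. Flipping one of them in $\alpha$ changes between one and $D$ ideal responses. With probability at least $\kappa^D$, all the affected responses equal the new ideal responses. The flip then raises the log-likelihood by at least $\log(1+\kappa)$. Gains from different chosen attributes add, and $K\ge J/D$. So (S.2) holds with $c_1=\kappa^D\log(1+\kappa)/D^3$.

Finally, Lemma 3(a) and (S.13) give, for every $\beta$,
$$\log P_{\vartheta_0[\tau]}(r\mid\beta)\ge\log P_0(r\mid\beta)+\tau\{\log P_0(r\mid\beta)-h_0(r)\}-C\tau^2J.$$
Take $\beta$ to be a maximizing profile for $r$ and apply $\mathbb E_\alpha$ to get the first bound in (S.3). Take $\beta=\alpha$ to get the second. Averaging the first bound over $\alpha$, with a small fixed $\tau$, proves Assumption 3. ∎
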